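\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sinc}{sinc}
\def\Ce{\mathbb{C}}\def\Re{\mathbb{R}}\def\Ze{\mathbb{Z}}\def\Qe{\mathbb{Q}}
\def\Fe{\mathbb{F}}\def\Le{\mathbb{L}}\def\Ee{\mathbb{E}}
\def\Lc{\mathcal{L}}\def\Rc{\mathcal{R}}\def\Bc{\mathcal{B}}\def\Ec{\mathcal{E}}\def\Vc{\mathcal{V}}
\def\iu{\mathrm{i}}

\begin{document}

\title{Spectrum-Blind Sampling of Shuffled Multi-Channel Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recording of several moving sources may return their values without saying which value belongs to which source. We ask how fast $M$ such channels must be sampled when each occupies its own unknown compact set of frequencies of measure at most $B$. Existing guarantees for shuffled sparse signals pay a factor of at least $M$. We show that the true factor is logarithmic. Let $\kappa=\lfloor\log_2 2M\rfloor$. If $2^j\le M\le\frac43 2^j$ for an integer $j\ge0$, the critical rate is exactly $\kappa B/(1-2^{-\kappa})$, which is $2B$, $8B/3$ and $24B/7$ for one, two and four channels. For every other $M$ we determine it up to an additive error smaller than $B$. Above our upper bound, a grid with arbitrarily small random jitter almost surely determines all bounded signals of this kind, under all shufflings and in any dimension. Below our lower bound the jittered grid fails, and on the line so does every sampling set of that upper density. Recovery is locally H\"older stable under noise once the amplitudes, the highest frequency and the fragmentation of the spectra are bounded. The same constants govern shuffled compressed sensing with a generic dictionary, up to additive terms that depend only on $M$. The results concern uniqueness and stability, and no efficient decoder is claimed.
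\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} sensor that follows several moving sources often reports the right values under the wrong names. Two neurons pass each other under a microscope, or two radar echoes cross, and the recorded channels then contain pieces of different signals. Koka, Tsakiris, Muma and B\'ejar Haro \cite{koka1} made this into a sampling problem, in which the $M$ channel values are permuted arbitrarily at every sampling time. They proved that $MK$ samples per channel suffice in a known $K$-dimensional subspace in general position. They then treated sparse signals with unknown supports, by reading the union of the supports off the sum of the channels. With $K$ components in each channel, this takes up to $M^2K$ samples. A sequel \cite{koka2} lowers the count to $2MK$ for sparse vectors. It suggests that finding supports and signals jointly might reduce the sample size, particularly for large $M$.

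We determine how many samples are really needed when both the labels and the supports are unknown. Let $b(m)$ be the total number of ones in the binary expansions of $0,\dots,m-1$, and put
\begin{equation}\label{eq:constants}
\kappa=\lfloor\log_2 2M\rfloor,\qquad c_-=\frac{\kappa}{1-2^{-\kappa}},\qquad c_+=\max_{2\le m\le 2M}\frac{2b(m)}{m-1}.
\end{equation}
The number of samples needed per unit of sparsity lies between $c_-$ and $c_+$. These constants always differ by less than one, and they coincide when $2^j\le M\le\frac432^j$ (Lemma~\ref{lem:constants} and Table~\ref{tab}).

\begin{table}[h]
\centering
\caption{Samples per unit of sparsity for $M$ shuffled channels}\label{tab}
\begin{tabular}{lcccccccc}
\toprule
$M$&1&2&3&4--5&6&7&8--10&16--21\\\midrule
Necessary, $c_-$&2&8/3&8/3&24/7&24/7&24/7&64/15&160/31\\
Sufficient, $c_+$&2&8/3&14/5&24/7&40/11&50/13&64/15&160/31\\
Sufficient by \cite{koka2}, $2M$&2&4&6&8--10&12&14&16--20&32--42\\\bottomrule
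\end{tabular}
\end{table}

\paragraph*{Main Contributions}
(i) For $K$-sparse vectors, $N>c_+K+2M$ shuffled measurements suffice for almost every dictionary. If the dictionary has at least $2K$ columns, $c_-K-O(M\log 2M)$ measurements are necessary (Theorem~\ref{thm:cs}).
(ii) For bounded signals on $\Re^d$ whose unknown compact spectra have measure at most $B$ each, a randomly jittered grid of any rate above $c_+B$ almost surely determines the channels up to their order. For signals of bounded amplitude, frequency range and fragmentation, noise of size $\delta$ on a window of radius $\log(1/\delta)$ causes, with high probability, an error of at most $\delta^\alpha$ on a proportional window, for some $\alpha>0$ (Theorem~\ref{thm:main}).
(iii) Below the rate $c_-B$, jittered grids fail in every dimension, and all sampling sets fail on the line (Theorem~\ref{thm:converse}).

For one channel, it is classical that ignorance of the spectrum doubles the sampling rate. For shuffled channels this penalty disappears as $M$ grows. Channels that share a \emph{known} band of length $B$ already need the rate $\kappa B$. Whenever $c_-=c_+$, giving each channel its own unknown spectrum raises this by only $\kappa B/(2^\kappa-1)$.

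\paragraph*{Organization}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:cs} solves the discrete problem and contains the combinatorial argument behind $c_+$. Section~\ref{sec:analog} passes to analog signals and proves the converse. Section~\ref{sec:conclusion} lists what remains open.

\paragraph*{Notation}
We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ denotes cardinality, Lebesgue measure or Euclidean length. For $\bm x,\bm x'\in\Ce^M$ we put $\dist(\bm x,\bm x')=\min_\pi\max_m|x_m-x'_{\pi(m)}|$, where $\pi$ runs over the permutations of $[M]$. Two $M$-channel signals \emph{have the same shuffled samples} if this distance vanishes at every sample. Channels need not be distinct. Subspaces keep their names under extension of scalars.

\section{Related Work}\label{sec:related}
\paragraph*{Unlabeled Sensing}
Recovery from permuted measurements of a single signal was studied in \cite{unnikrishnan}, and the cross-channel model is due to \cite{koka1,koka2}. For channels in a common known $K$-dimensional subspace, the problem is to recover $M$ points from unordered projections. In the plane, $O(\log M\log\log M)$ generic projections suffice \cite{matousek}. Lester and S{\o}rensen \cite{lester}, building on lemmas of Hair and Sahai, recently obtained $O(K\log M\log\log M)$ for every $K$. Applied to the union of $M$ different supports, such bounds still grow at least linearly in $M$. The logarithmic lower bound comes from the vertices of a parallelepiped \cite{bianchi,dym}, and our counterexamples refine that construction. Two channels of the form $(x,-x)$ give sign retrieval, which needs a factor of two for sparse vectors \cite{wangxu} and for bandlimited functions \cite{thakur}. We find that two unrelated sparse channels need $8/3$.

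\paragraph*{Spectrum-Blind Sampling}
Stable sampling with a known spectrum requires a rate of at least its measure \cite{landau}. Spectrum-blind sampling was introduced in \cite{feng}, and its minimal rate is twice as large \cite{mishali}. Sampling sets that serve many spectra at once were constructed in \cite{olevskii,matei}. These works assume labeled samples.

\paragraph*{Tools}
Lemma~\ref{lem:generic} is close in spirit to the rank theorems for generic Reed--Solomon codes \cite{bgm}. Hypothesis \eqref{eq:spread} is a subspace design condition, which \cite{bcdz} turned into counting bounds by Brascamp--Lieb inequalities. In Lemma~\ref{lem:order}, the change of lattice follows Langton \cite{langton} and the count of zeros follows Faltings and W\"ustholz \cite{fw}. Lemma~\ref{lem:digits} uses standard monomials as in \cite{anstee}. Lemma~\ref{lem:ld} is a Lindeberg replacement argument for exchangeable variables, an idea developed in \cite{chatterjee}.

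\section{Cross-Channel Unlabeled Compressed Sensing}\label{sec:cs}
Let $\Gamma$ be a finite index set, which we may regard as a subset of $\Ze^d$, and let $\bm D\in\Ce^{N\times\Gamma}$ be a dictionary. The channels are $\bm D\bm\beta_1,\dots,\bm D\bm\beta_M$, where each $\bm\beta_m$ has at most $K$ nonzero entries. For each row of $\bm D$ we observe the $M$ channel values in an unknown order.

We will use the edge-isoperimetric theorem for the cube \cite{harper,hart} in the following form. If a family $\Delta$ of $m$ finite sets is closed under taking subsets, then
\begin{equation}\label{eq:harper}
\sum_{Y\in\Delta}|Y|\le b(m)\le\tfrac12m\log_2m,
\end{equation}
and the second inequality is an equality when $m$ is a power of two.

\begin{lemma}\label{lem:constants}
We have $c_-\le c_+<c_-+1$. If $2^j\le M\le\frac432^j$ for an integer $j\ge0$, then $c_-=c_+$.
\end{lemma}
\begin{proof}
The function $c(m)=m\log_2m/(m-1)$ is increasing, and $c(2^k)=k+k/(2^k-1)$. Hence \eqref{eq:harper} gives $c_-=c(2^\kappa)\le c_+\le c(2^{\kappa+1})<c_-+1$.

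Next, $2b(m)\le km$ whenever $1\le m\le\frac432^k$. For $m\le2^k$ this follows from \eqref{eq:harper}. Otherwise $m=2^k+r$ with $1\le r\le\frac432^{k-2}$, and induction gives
\[
2b(m)=k2^k+2r+2b(r)\le k2^k+2r+(k-2)r=km .
\]
If $2M\le\frac432^\kappa$, we therefore have $2b(m)/(m-1)\le\kappa m/(m-1)\le c_-$ for $2^\kappa<m\le2M$. For $m\le2^\kappa$ the same ratio is at most $c(m)\le c_-$.
\end{proof}

\paragraph*{Two-Channel}
The constant $8/3$ arises as follows. Take signals $v_1,v_2$ with a common support, such that $v_1$ vanishes on half of the samples and $v_2$ on the other half. The pairs $(0,v_1+v_2)$ and $(v_1,v_2)$ have the same shuffled samples, and this remains true if one signal $g$ is subtracted from all four. Cut the support into four equal parts, and let the coefficients of $g$ copy a different one of the four signals on each part. Each of the four differences then occupies only three quarters of the support. The support may thus have size $4K/3$, and each of $v_1,v_2$ can vanish on almost that many samples.

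\paragraph*{Multi-Channel}
The same idea works on a cube of dimension $\kappa$.

\begin{lemma}\label{lem:cube}
Let $\Vc=\bigoplus_{\omega\in\{0,1\}^\kappa}\Vc_\omega$ be a complex vector space, and let the samples be linear functionals on $\Vc$, divided into $\kappa$ groups. Suppose that for each $j$ some nonzero $v_j\in\Vc$ vanishes on the $j$th group. Then two different multisets of $M$ elements of $\Vc$ have the same shuffled samples, and each of their elements has zero component in some $\Vc_\omega$.
\end{lemma}
\begin{proof}
Rescale the $v_j$ so that $v_\omega=\sum_j\omega_jv_j$ is nonzero for all $\omega\neq0$. Let $g$ be the vector whose $\Vc_\omega$-component equals that of $v_\omega$ for every $\omega$. Then $f_\omega=v_\omega-g$ has zero component in $\Vc_\omega$. Flipping $\omega_j$ does not change the samples of $f_\omega$ in the $j$th group. So the $f_\omega$ with $\sum_j\omega_j$ even and those with $\sum_j\omega_j$ odd have the same shuffled samples. Only the first multiset contains $f_0$. Both have $2^{\kappa-1}\le M$ elements, and we fill both with zeros.
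\end{proof}

\subsection{Generic Samples}
We now show that no other ambiguity does much better. Let $V$ be a space of dimension $w$ over a field $\Bbbk$, with subspaces $A_1,\dots,A_N$ and $Z_\gamma$, $\gamma\in\Gamma$. Let $z,z_1,\dots,z_N$ be independent $d$-tuples of indeterminates, and put $\Le=\Bbbk(z,z_1,\dots,z_N)$ and $\bm\ell(z)=(z^\gamma)_{\gamma\in\Gamma}$. Write $\bm1_\gamma$ for the standard basis of $\Le^\Gamma$. For $J\subset[N]$ and a $\Bbbk$-subspace $T\subset V$, define
\[
\Rc_J=\sum_\gamma Z_\gamma\otimes\bm1_\gamma+\sum_{j\in J}A_j\otimes\bm\ell(z_j)\subset V\otimes\Le^\Gamma,\qquad
\sigma_J(T)=\sum_{j\in J}\dim(T\cap A_j)-\sum_\gamma\dim\frac{T}{T\cap Z_\gamma}.
\]
The space $\Rc_J$ will be the span of the constraints on a pair of competing signals. The number $\sigma_J(T)$ counts equations minus unknowns inside $T$.

\begin{lemma}\label{lem:generic}
There are $J\subset[N]$ with $|J|\ge N-w$ and a $\Bbbk$-subspace $S\subset V$ such that:
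\begin{enumerate}
\item[(a)] $S$ maximizes $\sigma_J$ and contains every other maximizer;
\item[(b)] the spaces $(S\cap Z_\gamma)\otimes\bm1_\gamma$ and $(S\cap A_j)\otimes\bm\ell(z_j)$, $j\in J$, span $S\otimes\Le^\Gamma$;
\item[(c)] if $S=0$, the sum defining $\Rc_J$ is direct and meets $V\otimes\bm\ell(z)$ only in zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T_J=\{v\in V\otimes\Le: v\otimes\bm\ell(z)\in\Rc_J\}$. Starting from $J=[N]$, delete an index whenever this lowers $\dim T_J$. After at most $w$ deletions, $T_{J\setminus j}=T_J$ for all $j\in J$. The reduced echelon basis of $T_{J\setminus j}$ does not involve $z_j$. Hence the reduced echelon basis of $T_J$ has entries in $\Bbbk(z)$.

Multiply $z$ and all $z_j$ coordinatewise by a new tuple $u$ of indeterminates. This multiplies every $\bm\ell$ by the same invertible diagonal matrix, which preserves each $Z_\gamma\otimes\bm1_\gamma$. So $T_J$ is unchanged, and the entries of its basis satisfy $f(uz)=f(z)$. They are therefore constant, and $T_J=S\otimes\Le$ for a $\Bbbk$-subspace $S$.

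The spaces $\Rc_J$ and $\Rc_{J\setminus j}$ do not involve $z$, and the monomials $z^\gamma$ are linearly independent. So these spaces all contain $S\otimes\Le^\Gamma$. Exchanging $z$ and $z_j$ shows that $v\otimes\bm\ell(z_j)\in\Rc_{J\setminus j}$ only if $v\in S$. Consequently, a relation
\[
\sum_\gamma y_\gamma\otimes\bm1_\gamma+\sum_{j\in J}v_j\otimes\bm\ell(z_j)\in S\otimes\Le^\Gamma,\qquad y_\gamma\in Z_\gamma,\ v_j\in A_j,
\]
forces every $v_j$, and then every $y_\gamma$, to lie in $S$. This proves (b) and (c). It also shows that equality holds throughout, for $T=S$, in the general bound
\[
\dim\Rc_J\le\dim(\Rc_J+T\otimes\Le^\Gamma)\le\sum_\gamma\dim(T+Z_\gamma)+\sum_{j\in J}\dim\frac{A_j+T}{T}
=\sum_\gamma\dim Z_\gamma+\sum_{j\in J}\dim A_j-\sigma_J(T).
\]
Thus $S$ is a maximizer. Any maximizer $T$ gives equality too, so $T\otimes\Le^\Gamma\subset\Rc_J$ and $T\subset S$.
\end{proof}

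Since $\sigma_J(S)\ge\sigma_J(0)=0$, we have $S=0$ whenever $\sigma_{[N]}(T)<0$ for all $T\ne0$.

\subsection{A Determinant of Binary Digits}
In this subsection $V$ is a rational vector space. A \emph{lattice} is the integer span of a basis of $V$, and $\Lc^*$ is the group of integer-valued linear functionals on a lattice $\Lc$.

\begin{definition}[\textbf{Order of a Form}]
An \emph{$s$-form} on $\Lc$ is a nonzero map $\Theta:(\Lc^*)^s\to\Fe_2$ that is additive in each argument. For a subspace $C\subset V$, the \emph{order} $\ord_C\Theta$ is the least number of arguments not vanishing on $C$, taken over all tuples on which $\Theta$ is nonzero.
\end{definition}

\begin{lemma}\label{lem:order}
Let $C_1,\dots,C_h$ be subspaces of $V$ and $K_0\ge0$ an integer, such that
\begin{equation}\label{eq:spread}
\sum_i\dim(C_i\cap T)\le K_0\dim T\quad\text{for every subspace }T\subset V.
\end{equation}
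Given a finite set $P\subset V$ and a number $s_0\ge1$, there is a lattice containing $P$ on which every $s$-form with $s\le s_0$ satisfies $\sum_i\ord_{C_i}\Theta\le K_0s$.
\end{lemma}
\begin{proof}
Let $w=\dim V$, take an integer $n>(2w+1)s_0$, and put $k=nK_0+1$. List each $C_i$ exactly $n$ times, as $A_1,\dots,A_{nh}$. Apply Lemma~\ref{lem:generic} over $\Qe$ with $\Gamma=\{0,\dots,k-1\}$ and all $Z_\gamma=0$. By \eqref{eq:spread}, $S=0$. Specializing the $z_j$ to suitable integers, we obtain a set $J$ omitting at most $w$ indices and vectors $\bm\ell_j\in\Ze^k$ such that
\[
\iota:\bigoplus_{j\in J}A_j\to V^k,\qquad (v_j)\mapsto\sum_jv_j\otimes\bm\ell_j,
\]
is injective.

\emph{Choice of the lattice.} Fix a lattice $\Lc_0\supset P$. For lattices $\Lc\supset\Lc_0$ whose index is a power of two, put
\[
\Psi(\Lc)=[\Lc:\Lc_0]^{-k}\prod_{j\in J}[A_j\cap\Lc:A_j\cap\Lc_0].
\]
The map $\iota$ induces a homomorphism $\bigoplus_j(A_j\cap\Lc)/(A_j\cap\Lc_0)\to(\Lc/\Lc_0)^k$. Its kernel lies in the fixed finite group $\iota^{-1}(\Lc_0^k)/\bigoplus_j(A_j\cap\Lc_0)$. So $\Psi$ is bounded above. Its values are powers of two, so it attains its maximum at some $\Lc$.

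Let $\bar A_j$ be the image of $A_j\cap\Lc$ in $\bar V=\Lc/2\Lc$. Given a subspace $\bar T\subset\bar V$, let $\Lc'$ be one half of its preimage in $\Lc$. Then $[\Lc':\Lc]=|\bar T|$ and $[A_j\cap\Lc':A_j\cap\Lc]=|\bar A_j\cap\bar T|$. From $\Psi(\Lc')\le\Psi(\Lc)$ we get
\[
\sum_{j\in J}\dim(\bar A_j\cap\bar T)\le k\dim\bar T .
\]

\emph{Counting zeros.} Apply Lemma~\ref{lem:generic} again, now over $\Fe_2$, to the $\bar A_j$ with $\Gamma=\{0,\dots,k\}$ and all $Z_\gamma=0$. Once more $S=0$, and we obtain $J'\subset J$ omitting at most $w$ further indices. Consider the $\bar V^*$-valued polynomials $F(z)$ of degree at most $k$, with coefficients extended to $\Fe_2(z_j:j\in J)$, such that $F(z_j)$ vanishes on $\bar A_j$ for all $j\in J'$. They form the annihilator of $\Rc_{J'}$. By (c), no nonzero vector of $\bar V\otimes\Le$ is annihilated by all these $F(z)$, so they span $\bar V^*\otimes\Le$.

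An $s$-form $\Theta$ is a multilinear form on $\bar V^*=\Lc^*/2\Lc^*$. We can therefore choose such polynomials with $\Theta(F_1(z),\dots,F_s(z))\ne0$. This polynomial has degree at most $sk$. Because $A_j\cap\Lc$ is a direct summand of $\Lc$, every element of $\bar V^*$ vanishing on $\bar A_j$ lifts to an element of $\Lc^*$ vanishing on $A_j$. Writing $F_l(z)=F_l(z_j)+(z-z_j)G_l(z)$ and expanding, we see that the polynomial has a zero of multiplicity at least $\ord_{A_j}\Theta$ at $z_j$. Hence
\[
n\sum_i\ord_{C_i}\Theta-2ws\le sk=nK_0s+s .
\]
Since $(2w+1)s<n$ and the orders are integers, the claim follows.
\end{proof}

The next lemma is the source of the constant $c_+$. Part (a) is the gain from one shuffled sample. Part (b) charges a frequency only to the channels that use it.

\begin{lemma}\label{lem:digits}
Let $P$ be a subset of a lattice $\Lc$ with $2\le|P|\le2M$. There is an $s$-form $\Theta$ on $\Lc$, with $s\le c_+M$, such that:
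\begin{enumerate}
\item[(a)] $\ord_A\Theta\ge|P|/2$ if every coset of the subspace $A$ contains an even number of points of $P$;
\item[(b)] $s-\ord_Z\Theta\le\frac12c_+|P\setminus Z|$ for every subspace $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $u\in\Lc^*$ and $i\ge0$, define the \emph{digit} $\delta_i(u):P\to\Fe_2$ by $v\mapsto\binom{u(v)}{2^i}\bmod2$. By Lucas' theorem this is the $i$th binary digit of $u(v)$, taken in the $2$-adic expansion if $u(v)<0$. A \emph{monomial} is a formal product of digits, possibly empty. Its \emph{length} is the number of factors, and its \emph{weight} is the sum of the numbers $2^i$ over its factors.

Digits separate points, so monomials span $\Fe_2^P$. Among all bases of $\Fe_2^P$ made of monomials, take those of least total weight. Among these, take one of greatest total length $s$. Call such a basis \emph{optimal}. Keep the digit positions of the chosen basis fixed, but regard its $s$ functionals as independent variables. Let $\Theta(u_1,\dots,u_s)$ be the determinant of the matrix whose columns are the resulting $|P|$ functions on $P$. Every tuple with $\Theta\neq0$ gives an optimal basis.

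To see that $\Theta$ is additive, use
\[
\binom{x+y}{2^i}=\binom x{2^i}+\binom y{2^i}+\sum_{0<r<2^i}\binom xr\binom y{2^i-r}.
\]
By Lucas' theorem, each term of the last sum is, modulo two, a product of at least two digits of total weight $2^i$. If its determinant were nonzero, we would have a basis of the same weight and greater length. So these terms contribute nothing.

(a) A column whose functionals all vanish on $A$ is constant on the cosets of $A$. At most $|P|/2$ cosets meet $P$, so there are at most $|P|/2$ such columns in a basis. Each other column contains a functional not vanishing on $A$.

(b) Choose a basis of $\Lc^*$ that contains a basis of the functionals vanishing on $Z$, and call the digits of the latter \emph{marked}. By additivity, there is an optimal basis of $\Fe_2^P$ built from digits of these basis functionals, with at least $s-\ord_Z\Theta$ marked factors in total. Its monomials are squarefree, because removing a repeated digit lowers the weight.

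Order all squarefree monomials in these digits by increasing weight, then by decreasing length, then by decreasing number of marked factors, and then lexicographically. This is a well-ordering. Let $\Delta$ consist of the monomials that, as functions on $P$, are not in the span of smaller ones. Then $\Delta$ is a basis, and its $r$th smallest element is no larger than the $r$th smallest element of any other basis. Hence $\Delta$ is optimal too, and it has at least $s-\ord_Z\Theta$ marked factors.

The set $\Delta$ is closed under taking divisors. Indeed, if $Y'$ is a sum of smaller monomials $Y_i$, then a squarefree product $Y'Y''$ equals $\sum_iY_iY''$. Each $Y_iY''$ is smaller than $Y'Y''$, since deleting repeated digits only lowers its weight.

Group the elements of $\Delta$ by their unmarked part. In a group of size $m$, the marked parts form a family closed under taking subsets. By \eqref{eq:harper} and \eqref{eq:constants}, the group has at most $b(m)\le\frac12c_+(m-1)$ marked factors. The sum of $m-1$ over the groups is the number of elements of $\Delta$ with a marked factor. These functions are linearly independent and vanish on $P\cap Z$, so there are at most $|P\setminus Z|$ of them. This proves (b). Taking $Z=0$ gives $s\le c_+M$.
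\end{proof}

\subsection{Unique Recovery}
Number the channels of two competing signals by $[2M]$, and let $\bm e_1,\dots,\bm e_{2M}$ be the standard basis of $V=\Qe^{2M}$. A \emph{pattern} consists of permutations $\pi_1,\dots,\pi_N$ of $[M]$ and supports $\Gamma_1,\dots,\Gamma_{2M}\subset\Gamma$. We put
\[
A_\pi=\spn\{\bm e_m-\bm e_{M+\pi(m)}:m\in[M]\},\qquad Z_\gamma=\spn\{\bm e_p:\gamma\notin\Gamma_p\}.
\]

\begin{prp}\label{prp:key}
There is a finite family $\mathcal S$ of subspaces of $V$, depending only on $M$, with the following property. For every pattern with $|\Gamma_p|\le K$ for all $p$ and $N>c_+K+2M$, there is $S\in\mathcal S$ such that:
\begin{enumerate}
\item[(a)] $A_\tau\subset S$ for some permutation $\tau$;
\item[(b)] the spaces $(S\cap Z_\gamma)\otimes\bm1_\gamma$ and $(S\cap A_{\pi_n})\otimes\bm\ell(z_n)$ span $S\otimes\Le^\Gamma$.
\end{enumerate}
\end{prp}
\begin{proof}
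Take $J$ and $S$ from Lemma~\ref{lem:generic}, applied to the $A_{\pi_n}$ and the $Z_\gamma$. Then (b) holds and $|J|>c_+K$.

The value $\sigma_J(T)$ depends only on the dimensions of the intersections of $T$ with the spaces $A_\pi$ and with the coordinate subspaces of $V$, including $V$ itself. Since $S$ contains every maximizer, it is the only subspace with its list of dimensions. There are finitely many such lists, so $S$ lies in a finite family that depends only on $M$.

To prove (a), let a bar now denote the image in $V/S$. For subspaces $C$ and $T\supset S$ we have $\dim(\bar C\cap\bar T)=\dim(C\cap T)-\dim(C\cap S)$. The inequality $\sigma_J(T)\le\sigma_J(S)$ therefore reads
\begin{equation}\label{eq:quot}
\sum_{n\in J}\dim(\bar A_{\pi_n}\cap\bar T)+\sum_\gamma\dim(\bar Z_\gamma\cap\bar T)\le|\Gamma|\dim\bar T .
\end{equation}
For $v\in V/S$, let $\mu(v)$ be the number of $m\in[M]$ with $\bar{\bm e}_m=v$, minus the number with $\bar{\bm e}_{M+m}=v$. If $\mu=0$, then (a) holds. Suppose $\mu\ne0$. Divide $\mu$ by the largest power of two that divides all its values, and let $P$ be the nonempty set where the quotient is odd. The function $\mu$ sums to zero on every coset of every $\bar A_\pi$. So each such coset contains an even number of points of $P$, and $2\le|P|\le2M$.

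Every point of $P$ is some $\bar{\bm e}_p$, and it lies in $\bar Z_\gamma$ unless $\gamma\in\Gamma_p$. Hence $\sum_\gamma|P\setminus\bar Z_\gamma|\le K|P|$. Take the lattice given by Lemma~\ref{lem:order} for \eqref{eq:quot} and $s_0=c_+M$, and the form given by Lemma~\ref{lem:digits} on that lattice. Then
\[
|J|\,\frac{|P|}2\le\sum_{n\in J}\ord_{\bar A_{\pi_n}}\Theta\le\sum_\gamma\big(s-\ord_{\bar Z_\gamma}\Theta\big)\le\frac{c_+}2\sum_\gamma|P\setminus\bar Z_\gamma|\le c_+K\,\frac{|P|}2 .
\]
This contradicts $|J|>c_+K$.
\end{proof}

\begin{theorem}[\textbf{Shuffled Compressed Sensing}]\label{thm:cs}
\leavevmode
\begin{enumerate}
\item[(a)] Let $N>c_+K+2M$. For almost every $\bm D\in\Ce^{N\times\Gamma}$, any $M$ vectors that are $K$-sparse are determined, up to their order, by their shuffled samples. The same holds for $[\bm D]_{n\gamma}=e^{2\pi\iu\gamma\cdot t_n}$ and almost every $t_1,\dots,t_N\in[0,1)^d$.
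\item[(b)] If $|\Gamma|\ge2K$ and $1\le N\le c_-K-\kappa(2^\kappa+1)$, no dictionary has this property.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix a pattern with supports of size at most $K$, and replace each $\bm\ell(z_n)$ in Proposition~\ref{prp:key}(b) by the $n$th row of $\bm D$. The spanning property then holds wherever a certain minor is nonzero. This minor is a nonzero polynomial in $\bm D$, and it restricts to a nonzero trigonometric polynomial in the $t_n$. There are finitely many patterns, so almost every choice serves all of them.

Now suppose that $\bm\beta_1,\dots,\bm\beta_M$ and $\bm\beta_{M+1},\dots,\bm\beta_{2M}$ have the same shuffled samples. Their supports and matchings form a pattern. The linear functional $\bm e_p\otimes\bm1_\gamma\mapsto\beta_{p\gamma}$ vanishes on all the spanning spaces. It therefore vanishes on $A_\tau\otimes\Ce^\Gamma$, which says that $\bm\beta_m=\bm\beta_{M+\tau(m)}$ for all $m$.

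(b) Let $k=\lfloor K/(2^\kappa-1)\rfloor$, so that $N\le\kappa(2^\kappa k-1)$ and $2^\kappa k\le2K$. Choose $2^\kappa$ disjoint blocks of $k$ columns, and divide the rows into $\kappa$ groups of fewer than $2^\kappa k$ rows. Each group annihilates a nonzero vector supported on the blocks. Lemma~\ref{lem:cube} gives an ambiguity between vectors with at most $(2^\kappa-1)k\le K$ nonzero entries.
\end{proof}

\section{Recovery of Shuffled Multiband Signals}\label{sec:analog}
Theorem~\ref{thm:cs} discards one null set for each of finitely many patterns. An analog signal has uncountably many shufflings and possible spectra, and it is only approximately finite-dimensional on a bounded window. We therefore need a quantitative form of Proposition~\ref{prp:key}, with a failure probability small enough to cover exponentially many patterns.

\subsection{Signal and Sampling Model}
For a bounded continuous $f:\Re^d\to\Ce$, let $\spec f$ be the support of its distributional Fourier transform, with kernel $e^{-2\pi\iu\xi\cdot t}$.

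\begin{definition}[\textbf{Multiband Class}]
For $B,F>0$ and $0<\epsilon\le1$, the class $\Bc(B,F,\epsilon)$ consists of the continuous $f$ with $|f|\le1$, $\spec f\subset[-F,F]^d$ and $|\spec f+[-\epsilon,\epsilon]^d|\le B$.
\end{definition}

The last condition limits the fragmentation of the spectrum. On the line, $k$ bands of total length $B-2k\epsilon$ satisfy it wherever they lie. Every bounded function whose spectrum is compact and of measure less than $B$ is a multiple of a member of one of these classes.

\begin{definition}[\textbf{Jittered Grid}]
A \emph{jittered grid of rate $\rho$} is a set $\Lambda=\{t_n=\rho^{-1/d}(n+\zeta_n):n\in\Ze^d\}$, where the $\zeta_n\in[0,1)^d$ are independent and identically distributed with a bounded density.
\end{definition}

The density may have arbitrarily small support. Some jitter is necessary, since a uniform grid aliases frequencies.

\subsection{Recovery on One Cube}
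In this subsection $\rho=1$, $c_+B<1$ and $\Bc=\Bc(B,F,\epsilon)$. The letter $C$ denotes constants that depend only on $M,d,B,F,\epsilon$ and the bound on the jitter density.

Let $Q$ be a cube with integer vertices and side $L$. It consists of $N=L^d$ unit cells, each containing one sample $t_n$, and we also view it as a torus. Put $\Gamma=\Ze^d\cap[-(F+1)L,(F+1)L]^d$, and consider patterns with $|\Gamma_p|\le BN$. There are at most $e^{CN}$ of them. For large $L$, Proposition~\ref{prp:key} assigns a subspace $S\in\mathcal S$ to each.

Once and for all, fix a basis of each $S\in\mathcal S$. Also fix bases, with integer coordinates in that basis, of the intersections of $S$ with the $A_\pi$ and with the coordinate subspaces. Let $\bm H(\bm t)$, where $\bm t=(t_n)_n$, be the matrix with rows
\[
a\otimes\bm1_\gamma\quad(a\text{ in the basis of }S\cap Z_\gamma),\qquad
a\otimes(e^{2\pi\iu\gamma\cdot t_n/L})_{\gamma\in\Gamma}\quad(a\text{ in the basis of }S\cap A_{\pi_n}).
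\]
It has $O(N)$ rows and columns, and its entries are bounded by $C$. Define
\begin{equation}\label{eq:Phi}
\Phi(\bm t)=\frac1L\log\det\big(e^{-2L}\bm I+\bm H(\bm t)^*\bm H(\bm t)\big).
\end{equation}
We first show that an ambiguity makes $\Phi$ very negative, and then that this is very unlikely.

\begin{lemma}\label{lem:small}
There are $c,\theta>0$ such that the following holds for all large $L$. Let $\bm x,\bm x'\in\Bc^M$ satisfy $|x_m(t_n)-x'_{\pi_n(m)}(t_n)|\le e^{-L}$ for all $m$ and all cells $n$ of $Q$. If $\dist(\bm x(t),\bm x'(t))>e^{-cL}$ on more than half of $Q$, then $\Phi(\bm t)\le-\theta N$ for a pattern with the permutations $\pi_n$.
\end{lemma}
\begin{proof}
Write $(f_1,\dots,f_{2M})=(\bm x,\bm x')$ and $\epsilon_1=\epsilon/3$. Let $\Gamma_p$ consist of the $\gamma\in\Ze^d$ with $\gamma/L\in\spec f_p+[-2\epsilon_1,2\epsilon_1]^d$. The cubes of side $1/L$ centered at these points $\gamma/L$ are disjoint and lie in $\spec f_p+[-\epsilon,\epsilon]^d$. So $|\Gamma_p|\le BN$, and we have a pattern.

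\emph{Periodization.} Let $\eta=1/(16d)$. Let $Q'\supset Q''$ be the cubes concentric with $Q$ at distances $\eta L$ and $2\eta L$ from its boundary, so that $|Q''|\ge\frac34N$. Let $\psi$ be the probability density proportional to $\prod_{i=1}^d\sinc(\epsilon_1y_i/L)^{2L}$, where $\sinc u=\sin(\pi u)/(\pi u)$. Its spectrum lies in $[-\epsilon_1,\epsilon_1]^d$.

We have $\int\sinc^{2L}\ge1/(CL)$, while $\int_{|u|\ge\epsilon_1\eta}\sinc^{2L}$ decays exponentially in $L$. So there is $c\in(0,\frac14]$ such that $\psi$ has mass at most $e^{-4cL}$ outside $[-\eta L,\eta L]^d$ for all large $L$. The window $\chi=1_{Q'}*\psi$ therefore satisfies
\[
0\le\chi\le1,\qquad\chi\ge\tfrac12\text{ on }Q'',\qquad\sum_{k\in\Ze^d\setminus0}\chi(t+kL)\le e^{-4cL}\text{ on }Q.
\]
Hence $\tilde f_p=\sum_k(\chi f_p)(\cdot+kL)$ differs from $\chi f_p$ by at most $e^{-4cL}$ on $Q$. It is an $L$-periodic trigonometric polynomial with frequencies in $\spec f_p+[-\epsilon_1,\epsilon_1]^d$.

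Let $\bm G$ be the vector of the functions $\sum_pa_p\tilde f_p$, where $a$ runs over the basis of $S$. Since $A_\tau\subset S$, on $Q''$ we have
\[
\|\bm G(t)\|\ge C^{-1}\dist(\bm x(t),\bm x'(t))-Ce^{-4cL}.
\]
So $\|\bm G\|\ge e^{-2cL}$ on a set $E\subset Q$ of measure at least $N/4$.

\emph{Many approximate solutions.} Put $h=\lfloor\epsilon_1L\rfloor$. By averaging, some translate of the grid $(L/h)\Ze^d$ has at least $h^d/4$ of its $h^d$ points on the torus in $E$. Consider the trigonometric polynomials $g$ with frequencies in $\{0,\dots,h-1\}^d/L$ that vanish at the grid points outside $E$. They form a space of dimension at least $h^d/4$.

Let $\|g\|$ be the norm of the coefficient vector of $g$, and let $\bm u_g$ be the coefficient vector of $g\bm G$. By Parseval's identity on the grid, $|g|\ge\|g\|$ at some grid point in $E$. Thus
\[
\|\bm u_g\|\ge|\Gamma|^{-1/2}e^{-2cL}\|g\| .
\]
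The frequencies of $g\tilde f_p$ lie in $\Gamma_p/L$, so the rows of $\bm H$ of the first kind annihilate $\bm u_g$. A row of the second kind gives $g(t_n)\sum_pa_p\tilde f_p(t_n)$ with $a\in A_{\pi_n}$, which has modulus at most $Ce^{-4cL}|g(t_n)|$. So $\|\bm H\bm u_g\|\le L^Ce^{-4cL}\|g\|$.

It follows that $\bm H^*\bm H$ has at least $h^d/4$ eigenvalues below $e^{-2cL}$. Its other eigenvalues are at most $L^C$. Therefore
\[
L\Phi(\bm t)\le\tfrac14h^d(\log2-2cL)+CN\log L,
\]
and the lemma holds with $\theta=c\epsilon_1^d/4$.
\end{proof}

For a cube $Q$, let $\bm p_Q$ be the vector of relative frequencies of the $M!$ permutations among its cells. If $q$ divides $L$, cut $Q$ into $q^d$ equal subcubes $Q_1,\dots,Q_{q^d}$. We call the permutations \emph{$q$-balanced} on $Q$ if
\[
q^{-d}\sum_i\|\bm p_{Q_i}-\bm p_Q\|_1\le1/q .
\]

\begin{lemma}\label{lem:ld}
Given $\theta,C_0>0$, there is an integer $q\ge2$ such that, for every large $L$ divisible by $q$ and every pattern with $q$-balanced permutations,
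\[
\Pr\{\Phi(\bm t)\le-\theta N\}\le e^{-C_0N}.
\]
\end{lemma}
\begin{proof}
Let $L\ge q^2$, and suppose that the event $\Ec=\{\Phi(\bm t)\le-\theta N\}$ has probability greater than $e^{-C_0N}$. We compare the jittered samples, conditioned on $\Ec$, with independent uniform points of $Q$.

\emph{Step 1: Uniform points.} By Proposition~\ref{prp:key}(b), $\bm H$ has a nonzero minor of full column size. It is a trigonometric polynomial in $\bm t$ with integer coefficients. The mean of the logarithm of its modulus is nonnegative, because a nonzero integer polynomial has Mahler measure at least one \cite{mahler}. By the Cauchy--Binet formula, the mean $\Phi_0$ of $\Phi$ over $Q^N$ is nonnegative.

\emph{Step 2: Dependence on one point.} Let $\bm H_n$ be the block of at most $2M$ rows that belongs to $t_n$. Let $\bm W$ be $e^{-2L}\bm I$ plus the Gram matrix of the other rows. As a function of $t_n$ alone, $\Phi$ is a constant plus $\phi=L^{-1}\log r$, where
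\[
r(t_n)=\det(\bm I+\bm H_n\bm W^{-1}\bm H_n^*).
\]
This is a trigonometric polynomial of degree at most $CL$ in each coordinate, with $1\le r\le e^{CL}$. So $\phi$ has oscillation at most $C$.

On a line parallel to an axis, $\log r$ is a constant plus at most $CL$ terms of the form $\log|e^{2\pi\iu u/L}-a|$ with $a\in\Ce$. The $k$th Fourier coefficient of such a term has modulus at most $1/(2|k|)$ for $k\ne0$. Parseval's identity, applied one coordinate at a time, gives
\[
\frac1N\int_Q|\phi(t+y)-\phi(t)|\,dt\le C(|y|/L)^{1/2}.
\]
If $\phi^\flat$ is obtained by averaging $\phi$ over each subcube $Q_i$, it follows that
\begin{equation}\label{eq:smooth}
\frac1N\int_Q|\phi-\phi^\flat|\le Cq^{-1/2}.
\end{equation}
The oscillation bound and \eqref{eq:smooth} persist when $\Phi$ is averaged over other points.

\emph{Step 3: Replacement.} Let $n_1,\dots,n_N$ be a uniformly random ordering of the cells, independent of $\bm t$. The \emph{past} at step $j$ consists of $n_i$ and $t_{n_i}$ for $i<j$. Let $\Phi_j$ be the mean of $\Phi$ when $t_{n_1},\dots,t_{n_j}$ keep their actual values and the remaining points are independent and uniform on $Q$. Thus $\Phi_N=\Phi(\bm t)$.

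The function $\Phi$ is symmetric in points that carry the same permutation. Hence
\[
\Phi_j-\Phi_{j-1}=\phi_{j,\pi_{n_j}}(t_{n_j}),
\]
where each function $\phi_{j,\pi}$ is determined by the past, has mean zero on $Q$, is bounded by $C$ and satisfies \eqref{eq:smooth}. We set $\phi_{j,\pi}=0$ if no cell with the permutation $\pi$ remains. Split the increment as $Y_j+X_j$, with $Y_j=\phi^\flat_{j,\pi_{n_j}}(t_{n_j})$.

\emph{Step 4: The coarse part.} Conditioning on $\Ec$ does not affect the ordering. Given the past, $n_j$ is uniform among the $N-j+1$ remaining cells. Moreover, $Y_j$ depends on $n_j$ only through its permutation and its subcube. Let $\hat{\bm p}_j$ be the joint distribution of these two labels over the remaining cells. Let $\bm p$ be the product of $\bm p_Q$ and the uniform distribution on subcubes.

Each $\phi^\flat_{j,\pi}$ has mean zero, so $|\Ee[Y_j\mid\Ec]|\le C\,\Ee\|\hat{\bm p}_j-\bm p\|_1$. Balance says that $\|\hat{\bm p}_1-\bm p\|_1\le1/q$. The variance bound for sampling without replacement and the Cauchy--Schwarz inequality give
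\[
\Ee\|\hat{\bm p}_j-\hat{\bm p}_1\|_1\le\Big(\frac{M!\,q^d}{N-j+1}\Big)^{1/2}.
\]
Since $L\ge q^2$, we obtain $\sum_j|\Ee[Y_j\mid\Ec]|\le CNq^{-1/2}$.

\emph{Step 5: The fine part.} Without conditioning on $\Ec$, the point $t_{n_j}$ has density at most $C/(N-j+1)$ given the past. By \eqref{eq:smooth},
\[
\Ee\big[|X_j|\ \big|\ \text{past}\big]\le a_j:=C\min\Big\{1,\frac{Nq^{-1/2}}{N-j+1}\Big\},\qquad\sum_ja_j\le CNq^{-1/4}.
\]
For $\lambda>0$ we have $e^{\lambda|X_j|}\le1+\lambda e^{C\lambda}|X_j|$. Successive conditioning gives
\[
\log\Ee\, e^{\lambda\sum_j|X_j|}\le\lambda e^{C\lambda}\sum_ja_j .
\]
Conditioning on $\Ec$ multiplies this exponential moment by at most $e^{C_0N}$. By Jensen's inequality,
\[
\Ee\Big[\sum_j|X_j|\ \Big|\ \Ec\Big]\le N\big(Ce^{C\lambda}q^{-1/4}+C_0/\lambda\big).
\]

Steps 1, 4 and 5 together yield
\[
-\theta N\ge\Ee[\Phi\mid\Ec]\ge-N\big(Cq^{-1/2}+Ce^{C\lambda}q^{-1/4}+C_0/\lambda\big).
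\]
This is false if we take $\lambda=2C_0/\theta$ and then $q$ large.
\end{proof}

\subsection{The Sampling Theorem}
An adversary need not shuffle in a balanced way. However, every shuffling is balanced on many cubes at some scale, and this is enough.

\begin{theorem}[\textbf{Spectrum-Blind Recovery of Shuffled Channels}]\label{thm:main}
Let $M,d\ge1$, and let $\Lambda\subset\Re^d$ be a jittered grid of rate $\rho>c_+B$.
\begin{enumerate}
\item[(a)] For all $F$ and $\epsilon$ there are $\alpha,R_0>0$ such that, for each $R\ge R_0$, the following holds with probability at least $1-e^{-\alpha R^d}$. Whenever $\bm x,\bm x'\in\Bc(B,F,\epsilon)^M$ satisfy
\[
\dist(\bm x(t),\bm x'(t))\le e^{-R}\quad\text{for all }t\in\Lambda\cap[-R,R]^d,
\]
there is a single permutation $\tau$ with
\[
|x_m(t)-x'_{\tau(m)}(t)|\le e^{-\alpha R}\quad\text{for all }m\text{ and all }|t|\le\alpha R .
\]
\item[(b)] Almost surely, any $M$ bounded continuous signals, each with a compact spectrum of measure at most $B$, are determined among all such signals, up to their order, by their shuffled samples on $\Lambda$.
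\end{enumerate}
\end{theorem}
\begin{proof}
(a) Rescaling time changes only the constants, so let $\rho=1$. Take $c$ and $\theta$ from Lemma~\ref{lem:small}. Choose $C_0$ so that there are at most $e^{(C_0-1)N}$ patterns, and take $q$ from Lemma~\ref{lem:ld}. Call a cube \emph{good} if $\Phi(\bm t)>-\theta N$ for all its $q$-balanced patterns. A cube whose side $L$ is large and divisible by $q$ is good with probability at least $1-e^{-L^d}$.

Let $k=4M!\,q^2$, and let $k'$ be a constant chosen below. Let $r$ range over the $k'$ largest powers of $q$ not exceeding $R/2$, and subdivide $[r,2r)^d$ into cubes of side $r/q^i$ for each $0\le i<k$. The number of these cubes is bounded, and their sides are at least a fixed multiple of $R$. So all of them are good with the stated probability, if $\alpha$ is small. Assume this event. Given $\bm x$ and $\bm x'$, choose at each sample a permutation that attains the distance.

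\emph{A balanced scale.} Fix $r$ and a uniformly random cell of $[r,2r)^d$. Let $\bm p_i$ be the frequency vector of the cube of side $r/q^i$ that contains it. The $\bm p_i$ form a martingale of probability vectors, so
\[
\sum_{i<k}\Ee\|\bm p_{i+1}-\bm p_i\|_2^2\le1 .
\]
For some $i<k$, therefore, $\Ee\|\bm p_{i+1}-\bm p_i\|_1\le(M!/k)^{1/2}=1/(2q)$. By Markov's inequality, at least half of the cubes at that scale are $q$-balanced. They are good, so Lemma~\ref{lem:small} gives, with $c_1=cq^{-k}$,
\[
\dist(\bm x(t),\bm x'(t))\le e^{-c_1r}\quad\text{on at least a quarter of }[r,2r)^d .
\]
Put $D_\tau(t)=\frac12\max_m|x_m(t)-x'_{\tau(m)}(t)|\le1$. Then $\sum_\tau\log D_\tau\le\log\dist(\bm x,\bm x')$. Integrating and summing over $r$, we find one $\tau$ with
\begin{equation}\label{eq:logint}
\sum_rr^{-d-1}\int_{[r,2r)^d}\log D_\tau(t)\,dt\le-\frac{c_1k'}{4M!}.
\end{equation}

\emph{Propagation.} Let $f=(x_m-x'_{\tau(m)})/2$, let $t_0\in\Re^d$, and let $\omega$ be a unit vector. The function $g(u)=f(t_0+u\omega)$ is entire, of exponential type at most $2\pi\sqrt dF$, and bounded by one on $\Re$. Such functions satisfy \cite[Ch.~III]{koosis}
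\[
\log|g(v+\iu y)|\le2\pi\sqrt dF|y|+\frac{|y|}\pi\int_\Re\frac{\log|g(u)|}{(u-v)^2+y^2}\,du\qquad(y\ne0).
\]
If $|v+\iu y|=a\le|u|$, the denominator is at most $4u^2$, and the integrand is never positive. Average over the circle $|v+\iu y|=a$, use the subharmonicity of $\log|g|$, and then average over $\omega$. This gives, for a constant $c_d>0$ and every $a>0$,
\begin{equation}\label{eq:prop}
\log|f(t_0)|\le a\Big(4\sqrt dF+c_d\int_{|t-t_0|\ge a}\frac{\log|f(t)|}{|t-t_0|^{d+1}}\,dt\Big).
\end{equation}
Let $a$ be half of the smallest $r$, and let $|t_0|\le a$. The cubes $[r,2r)^d$ are disjoint, and on each we have $a\le|t-t_0|\le3\sqrt d\,r$. Also $|f|\le D_\tau$. By \eqref{eq:logint}, the bracket in \eqref{eq:prop} is at most $-1$ once $k'$ is a large enough constant. So $|f(t_0)|\le e^{-a}$ for all $|t_0|\le a$. As $a$ is at least a fixed multiple of $R$, this proves (a).

(b) Choose $B'>B$ with $\rho>c_+B'$. By the Borel--Cantelli lemma, almost surely the conclusion of (a) holds for every class $\Bc(B',F,\epsilon)$ with integers $F$ and $1/\epsilon$, and for all sufficiently large integers $R$. After a common scaling, two competing signals belong to one of these classes. Some $\tau$ occurs for infinitely many $R$, and then $x_m=x'_{\tau(m)}$ everywhere.
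\end{proof}

\begin{remark}
With $R=\log(1/\delta)$, part (a) is a finite-sample guarantee. Suppose that the shuffled samples on the window carry errors of size at most $\delta/2$. Then every signal in the class that fits the data to that accuracy is within $\delta^\alpha$ of the true signal on the smaller window, up to the order of the channels. The exponent $\alpha$ depends on all the parameters, and the proof gives only a very small value.
\end{remark}

\subsection{The Converse}
The upper density of a set $\Lambda\subset\Re$ is $\limsup_{r\to\infty}\sup_t|\Lambda\cap[t,t+r]|/r$.

\begin{theorem}[\textbf{Necessary Rate}]\label{thm:converse}
Let $\Lambda$ be either
\begin{enumerate}
\item[(a)] any subset of $\Re$ of upper density less than $c_-B$, or
\item[(b)] a jittered grid in $\Re^d$ of rate less than $c_-B$.
\end{enumerate}
Then (almost surely in case (b)) two different multisets of $M$ square-integrable signals have the same shuffled samples on $\Lambda$, and the spectrum of each signal lies in two boxes of total measure $B$.
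\end{theorem}
\begin{proof}
Let $\Omega$ be a cube of measure $B/(1-2^{-\kappa})$, so that $\kappa|\Omega|=c_-B$. Let $\Vc$ be the space of square-integrable functions with spectrum in $\Omega$. Cutting $\Omega$ into $2^\kappa$ equal slabs decomposes $\Vc$ as in Lemma~\ref{lem:cube}, and removing one slab leaves at most two boxes of total measure $B$. It remains to divide $\Lambda$ into $\kappa$ parts, on each of which some nonzero element of $\Vc$ vanishes.

(a) List $\Lambda$ in increasing order and divide it by index modulo $\kappa$. Each part has upper density less than $|\Omega|$. By the Beurling--Malliavin theorem \cite{bm}, every such set lies in the zero set of a nonzero element of $\Vc$.

(b) Let $\rho=1$, and divide the samples by the first coordinate of $n$ modulo $\kappa$. Consider one part $\Lambda_j$. Its law is stationary and ergodic under $G=\kappa\Ze\times\Ze^{d-1}$, so the event that no nonzero element of $\Vc$ vanishes on it has probability zero or one. Suppose the probability is one.

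The sampling map $\Vc\to\ell^2(\Lambda_j)$ is bounded, since each cell contains at most one sample. It is injective, so its polar decomposition has an isometry $U$. The vectors $u_n=U^*\bm1_n$ form a Parseval frame of $\Vc$ with $\|u_n\|\le1$. Hence $\sum_n|u_n(t)|^2=|\Omega|$ for all $t$. The construction commutes with translations by $G$. Integrate over a fundamental domain of $G$, which has volume $\kappa$, and take expectations. Stationarity gives $\kappa|\Omega|=\Ee\|u_n\|^2\le1$, contrary to $c_-B>1$.
\end{proof}

Taking $g=0$ in the proof of Lemma~\ref{lem:cube} and $|\Omega|=B$ above gives the lower bound $\kappa B$ for a common known band, which was used for comparison in the introduction.

\section{Conclusion}\label{sec:conclusion}
Shuffled channels with separate unknown spectra can be sampled at a rate that grows only logarithmically with their number. When $2^j\le M\le\frac432^j$, the critical rate is exactly $\kappa B/(1-2^{-\kappa})$, and the same constant gives the leading term for shuffled compressed sensing with a generic dictionary.

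Three questions remain. For the other values of $M$, our bounds leave a gap smaller than $B$, starting with $8/3\le c\le14/5$ for the constant $c$ at $M=3$; we conjecture that $c_-$ is always correct. Our theorems use generic dictionaries or jittered samples, so they do not cover the uniformly sampled off-grid spikes of \cite{koka1}. Finally, the proofs give no practical reconstruction method, and it is open whether an efficient one attains these rates.

\end{document}
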